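# Batch Normalization Can Give Faint Opposing Signals Control of a Wide Network's Initial Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld and Risteski (2023) found that small groups of examples with a shared feature and conflicting labels can dominate the curvature of a network's loss. They attributed this to heavy tails in the data and modeled a group of frequency $p$ by a feature of magnitude $\Omega(p^{-1/2})$. They also conjectured that batch normalization (BN) helps by weakening such groups. We determine how far the magnitude assumption can be lowered for infinitely wide, fully connected ReLU networks at initialization, with $n$ nearly orthogonal inputs and sharpness measured by the Gauss–Newton matrix. Without normalization, magnitude $\Omega(p^{-1/2})$ is necessary at every depth. With full-batch BN, the group's inputs need only be longer than the rest by a factor tending to one.

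Let $k$ inputs have norm $1+\epsilon\le2$ and the others norm $1$, where $2\le k\le n^{1-\Omega(1)}$. We compute the tangent kernel in operator norm at all depths $O(\ln n)$ for which the group holds a vanishing share of the activation variance in every layer. In this range of depths there is a sharp threshold at
$$\epsilon=\frac{c_*}{\ln(k\ln n)},\qquad c_*=2(\pi-1)\ln\frac{\pi}{\pi-1}\approx1.641 .$$
Above it, at suitable depths, the group multiplies the sharpness by an unbounded factor and carries the top eigenvector, even if $k=2$. Below it, deleting the group leaves the sharpness asymptotically unchanged. For large groups above the threshold, with random labels elsewhere, we prove that the first steps of gradient descent can make the group's losses alternate while the overall loss stays flat.

## 1 Introduction

A few training examples can decide whether gradient descent (GD) is stable. Rosenfeld and Risteski (2023) tracked individual losses and found small groups that share a prominent feature, such as a blue sky, but disagree about the label. The gradients of the two sides point in opposite directions, and their losses rise and fall in turn. The authors called these features *opposing signals* and proposed them as a cause of the edge of stability (Cohen et al., 2021).

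Their explanation starts from the size of the feature. In their two-layer linear model, a fraction $p$ of the inputs carries a feature of magnitude $\sqrt{\alpha/p}$. The initial sharpness is of order $\alpha$, and their results on its evolution take $\alpha$ large. A rarer group therefore needs a larger feature. Yet pixel values are bounded, and the groups they display contain only a few dozen images. How large must an opposing signal really be?

The answer depends on the architecture. Rosenfeld and Risteski conjectured that BN (Ioffe and Szegedy, 2015) reduces the influence of opposing signals. We give a setting in which BN creates that influence.

For an example, take $n$ random unit vectors in high dimension and lengthen two of them by one percent. In a wide ReLU network without normalization, these two inputs change the initial sharpness by a factor $1+O(1/n)$, whatever the depth. Now insert BN and take the depth slightly below $\ln n/\ln\frac{\pi}{\pi-1}$. As $n\to\infty$, the two inputs account for almost all the curvature in the sharpest direction. Deleting them increases the largest stable step size by an unbounded factor.

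**Summary of contributions.** All results concern infinitely wide, fully connected ReLU networks at or near initialization, with nearly orthogonal inputs. The results for BN cover depths $O(\ln n)$ before the group acquires a constant share of the activation variance.

- We compute the tangent kernel of the BN network, including derivatives through the batch statistics (Theorem 3.1).
- We find, with its exact constant, the smallest excess norm that lets a group control the sharpness (Theorem 3.2). Control is established in a window of $\Theta(\ln\ln n)$ depths, and shallower networks do not show it.
- We prove that without BN the magnitude assumed by Rosenfeld and Risteski is necessary (Proposition 3.3).
- For large groups, with random labels on the other examples, we derive the alternating losses that they observed, over any fixed number of GD steps (Theorem 4.1).

The escape of a large input in the forward pass was observed by Nachum et al. (2024), and the growth rate of gradients under BN is due to Yang et al. (2019). Our threshold comes from the competition between these two effects.

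## 2 Characterizing a Faint Opposing Signal

Split the inputs $x_1,\dots,x_n\in\mathbb R^d$ into a *group* $G$ of size $k$ and a *bulk* $B$, and write $p=k/n$. We let $n\to\infty$. The quantities $d$, $k$, the excess norm $\epsilon\in[0,1]$ and the depth may depend on $n$.

**Assumption 2.1.** For some fixed $b\in(0,1)$, we have $2\le k\le n^{1-b}$ and:

1. $\|x_i\|$ is within $n^{-b}$ of $1$ for $i\in B$, and within $n^{-b}$ of $1+\epsilon$ for $i\in G$.
2. $|\langle x_i,x_j\rangle|\le n^{-b}$ for $i\in B$ and all $j\ne i$.
3. $|\langle x_i,x_j\rangle|\le1/3$ for distinct $i,j\in G$.

Independent uniform directions in dimension $d\ge n^{3b}$, scaled to these norms, satisfy the assumption with probability tending to one. The members of $G$ then have nothing in common except their length.

The assumption also allows a shared feature. Start from such unit vectors and append a coordinate equal to $\sqrt{2\epsilon+\epsilon^2}$ on $G$ and zero on $B$, with $\epsilon\le1/10$. In the notation of Rosenfeld and Risteski, this feature has $\alpha=p(2\epsilon+\epsilon^2)\to0$.

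**Measuring influence.** For the loss $\frac1{2n}\sum_i(f_i-y_i)^2$, the Gauss–Newton matrix has the same nonzero eigenvalues as $\Theta/n$, where $\Theta_{ij}=\langle\nabla_\theta f_i,\nabla_\theta f_j\rangle$ is the tangent kernel. We call $S=\|\Theta\|/n$ the *sharpness*, with $\|\cdot\|$ the operator norm. In the wide limit, $2/S$ is the stability threshold for the step size of GD.

Let $S_0$ be the sharpness of the same architecture when $G$ is deleted from the training set. We measure the group's influence by $S/S_0$.

## 3 Understanding the Effect of Batch Normalization

We first describe the mechanism informally and then state the results. Throughout,
$$\lambda=\frac{\pi}{\pi-1}\approx1.467 .$$

### 3.1 Intuition for Why a Small Excess Norm Matters

ReLU outputs are nonnegative, so every representation has a component along the all-ones direction of the layer. This component is proportional to the norm of the incoming representation. BN subtracts the amount appropriate for an average input, so a longer input keeps a remainder. A relative norm $s$ becomes approximately
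$$F(s)=\sqrt{s^2+\frac{(s-1)^2}{\pi-1}} .$$
The remainders of all long inputs point the same way. **The network builds a shared feature for the group even if the data contain none.**

Starting from $s=1+\epsilon$, little happens for about $2(\pi-1)/\epsilon$ layers. After that, $s^2$ grows by a factor approaching $\lambda$ per layer.

Large activations do not yet imply large curvature, because every example's squared gradient norm also grows by $\lambda$ per layer. That growth starts immediately, so the delay costs the group's feature a factor of about $\lambda^{2(\pi-1)/\epsilon}$. The group gains a factor $k$ because its gradients align. It gains another factor $\ln n$ because that many layers contribute comparably. Balancing these factors gives the threshold.

### 3.2 Theoretical Analysis in a Wide Network

**Model.** Let $H=I-\mathbf 1\mathbf 1^\top/n$. A neuron with preactivations $z\in\mathbb R^n$ on the training set outputs
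$$\Phi(z)=\sqrt{2\lambda}\;\frac{(Hz)_+}{\sqrt{\|Hz\|^2/n+\zeta}} .$$
This is full-batch BN with fixed scale and zero shift, followed by ReLU. Let $X^0$ have rows $x_i$, and set
$$Z^l=X^lW^l,\qquad X^{l+1}=N^{-1/2}\Phi(Z^l)\quad(0\le l<L),\qquad f=X^LW^L\in\mathbb R^n .$$
Here $\Phi$ acts on each of the $N$ columns. All weights are trainable and start as independent standard Gaussians.

**Setup.** For each dataset, $\Theta$ denotes the limit of the initial tangent kernel as $N\to\infty$ and then $\zeta\to0$. Lemma B.5 shows that the limit exists. In this limit, the gain $\sqrt{2\lambda}$ only rescales the output. Define
$$\sigma_0=1+\epsilon,\qquad \sigma_{l+1}=F(\sigma_l),\qquad q_l=\sigma_l^2 .$$
Call the depth $L\ge1$ *admissible* if $L=O(\ln n)$ and $pq_L\to0$. At such depths, the group's share of the activation variance in layer $l$ is $(1+o(1))pq_l$, by Lemma B.3.

**Results.** Write $\mathbf 1_G$ for the indicator vector of $G$, and let $I_G=\operatorname{diag}(\mathbf 1_G)$.

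**Theorem 3.1 (The tangent kernel).** *Under Assumption 2.1, let $L$ be admissible and put $q=q_L$. Then $\|\Theta-\Theta^*\|=o(\|\Theta^*\|)$, where*
$$\Theta^*=\pi\lambda^LH+\Big(\frac{n}{\pi-1}+\Big(\frac\pi2-1\Big)\lambda^L\Big)\frac{\mathbf 1\mathbf 1^\top}{n}+\frac{q\log_\lambda q}{4}\big(\mathbf 1_G\mathbf 1_G^\top+3I_G\big).$$

The first term is the gradient growth common to all examples. The second shifts all outputs together. The third belongs to the group, and comparing it with the other two gives our main result.

**Theorem 3.2 (Sharp threshold for the magnitude).** *Under Assumption 2.1, let $c_*=2(\pi-1)\ln\lambda$ and fix $c>0$.*

1. *Suppose $c>c_*$ and $\epsilon\ge c/\ln(k\ln n)$. There are depths with $1/\ln n\ll pq_L\ll1$, and all of them are admissible. At these depths,*
$$\frac{S}{S_0}\to\infty,\qquad S=(1+o(1))\frac{k+3}{4n}\,q_L\log_\lambda q_L,$$
*and the top unit eigenvector of $\Theta$ is within $o(1)$ of $\pm\mathbf 1_G/\sqrt k$.*
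2. *Suppose $c<c_*$ and $\epsilon\le c/\ln(k\ln n)$. Then $S/S_0\to1$ at every admissible depth.*
3. *For any $\epsilon\in[0,1]$, we have $S/S_0\to1$ at admissible depths with $pq_L\ll1/\ln n$.*

Proofs are in Appendix B. For fixed $\epsilon>0$ we have $q_L\asymp\lambda^L$. The window in part 1 then lies between depths $\log_\lambda(1/p)-\log_\lambda\ln n$ and $\log_\lambda(1/p)$, and within it $S/S_0\asymp p\lambda^L\ln n$.

### 3.3 Additional Findings

**Depth alone cannot replace magnitude.** Without BN, the scale used by Rosenfeld and Risteski cannot be improved.

**Proposition 3.3 (Lower bound without BN).** *Replace $\Phi(z)$ by $\sqrt2\,z_+$. Suppose the bulk inputs satisfy Assumption 2.1 among themselves and $p\to0$. Let the inputs in $G$ be arbitrary, with norms at most $R$, where $R\ge1$. Then, at infinite width and uniformly over all depths $L\ge1$,*
$$S/S_0=1+O(pR^2).$$

Changing the sharpness by a constant factor thus requires $R=\Omega(p^{-1/2})$.

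**Outliers in the activations need not affect the sharpness.** Suppose $\epsilon\ge1/\ln n$ lies below the threshold. By Lemmas B.1 and B.3, there are admissible depths at which the group's activations exceed typical ones by a power of $n$. Even so, $S/S_0\to1$. Above the threshold, the group controls the sharpness while holding a vanishing share of the activation variance.

## 4 The Interplay of Faint Signals and Gradient Descent

Now split $G$ into $G_+$ and $G_-$, with labels $+1$ and $-1$ and sizes $k_\pm\asymp k$. As is customary for wide networks, we train the predictor $f_\theta-f_{\theta_0}$, which starts at zero.

The initial gradients of the two halves are proportional to $\mp\sum_{i\in G_\pm}\nabla f_i$. In the setting of Theorem 3.2(1), Theorem 3.1 gives their cosine as
$$-\big[(1+3/k_+)(1+3/k_-)\big]^{-1/2}+o(1).$$
For large groups this tends to $-1$, so the halves supply opposing signals. They also oscillate in the way Rosenfeld and Risteski describe.

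**Theorem 4.1 (Alternating losses).** *In the setting of Theorem 3.2(1), let $k\to\infty$. Suppose the mean label on $G$ tends to $\bar y\in(-1,1)$ and the bulk labels are independent uniform signs. Run GD on all weights, with the square loss and step size $\omega/S$ for a fixed $\omega>0$. Put*
$$\varphi_t=\bar y\,\big(1-(1-\omega)^t\big).$$
*Let $N\to\infty$, then $\zeta\to0$, then $n\to\infty$. For every fixed $t$, the mean loss on $G_\pm$ after $t$ steps converges in probability to $\frac12(\varphi_t\mp1)^2$. The overall loss converges in probability to $\frac12$.*

If $\bar y\ne0$ and $\omega>2$, then $\varphi_t$ oscillates around $\bar y$ with growing amplitude. While $|\varphi_t+\varphi_{t+1}|<2$, each step raises the loss of one half and lowers that of the other, and the next step reverses their roles. Taking $\omega$ near $2$ makes this last for any prescribed number of steps. With $G$ deleted, the same step size is a vanishing fraction of the stability threshold.

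## 5 Discussion and Future Work

**Heavy tails.** A small group with opposing gradients, dominant curvature and alternating losses does not certify that the inputs are heavy-tailed. In our examples all input norms can agree up to a factor $1+o(1)$. Rosenfeld and Risteski point out that being an outlier depends on the network's internal representation. Theorem 3.2 quantifies that dependence for one architecture.

**The role of batch normalization.** Their conjecture cannot become a general theorem that BN reduces a group's influence on sharpness. On the same data and at the same depth, $S/S_0$ can tend to $1$ without BN and to infinity with it. BN could still weaken opposing signals later in training or in other architectures.

**What remains open.** We do not treat depths at which $pq_L$ is of order one or larger, so the lower side of the threshold is proved only for admissible depths. The ratio $S/S_0$ in Theorem 3.2 grows more slowly than $\ln n$, and we make no claim about its size in practice. The kernel is constant in the wide limit, so our results do not address progressive sharpening or recovery from a loss spike.

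## 6 Conclusion

In wide ReLU networks at initialization, with nearly orthogonal data, the magnitude a group needs to control the sharpness depends on normalization. Without BN it is at least of order $p^{-1/2}$. With BN, over admissible depths, it is $1+(c_*+o(1))/\ln(k\ln n)$. A natural next question is whether groups selected in this way keep their influence once features are learned.

## A Related Work

**Opposing signals.** Liu et al. (2025) prove progressive sharpening and self-stabilization in a linear network motivated by Rosenfeld and Risteski. They also place a large feature in the input. Kwag et al. (2026) study which subsets of the data gain influence at the edge of stability, emphasizing gradient alignment and persistence. In our setting the architecture produces both the magnitude and the alignment.

**Batch normalization at initialization.** Yang et al. (2019) analyze the state in which all examples have equal norms and angles. They obtain the gradient growth rate $\lambda$ for large batches, and show that the linearized contraction factor for norm differences tends to one. We use their Laplace transform method.

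Nachum et al. (2024) observe that recentering and ReLU let one example, typically the longest, escape from the batch. They prove this in a simplified model and prove a stability result for Gaussian weights, both without variance normalization. Labatie (2019) reports heavy-tailed activations in deep BN networks. Our forward estimates are a quantitative form of these observations, needed here as input to the curvature calculation.

**Batch normalization and curvature.** Ghorbani et al. (2019) find experimentally that BN suppresses isolated Hessian eigenvalues. Karakida et al. (2019) and Jacot et al. (2019) explain how normalization can suppress the mode that shifts all outputs together. More recent work connects BN to delayed loss spikes (Gao et al., 2026), memorization of atypical examples (Doan et al., 2026) and large Lipschitz constants (Soleymani et al., 2026). We know of no earlier counterpart to the group term in Theorem 3.1 or to the threshold in Theorem 3.2.

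**Tools.** The decay of angles in (2) below and the resulting constant $1/4$ are known for unnormalized ReLU networks (Hayou et al., 2019; Xiao et al., 2020). Lemma B.5 is a version of the standard wide limit (Jacot et al., 2018; Lee et al., 2019; Chizat et al., 2019; Yang, 2020).

## B Proofs of Theoretical Results

Implied constants depend only on $b$ and the constant in $L=O(\ln n)$. Estimates are uniform over layers and examples, and $n$ is large. The symbol $\circ$ denotes the entrywise product.

We first record the recursions that define the kernel. Set $K_0=\Theta_0=X^0X^{0\top}$. For $z\sim\mathcal N(0,K_l)$, let $J$ be the Jacobian of $\Phi$ at $z$, and define
$$K_{l+1}=\mathbb E[\Phi(z)\Phi(z)^\top],\qquad \mathcal T_l(Y)=\mathbb E[JYJ^\top],\qquad \Theta_{l+1}=K_{l+1}+\mathcal T_l(\Theta_l).\tag{1}$$
By Lemma B.5, $\Theta=\Theta_L$ with $\zeta=0$. Write
$$C_l=HK_lH,\quad h=Hz,\quad v=\|h\|^2/n,\quad \hat h=h/\|h\|,\quad D=\operatorname{diag}(1_{h_i>0}).$$
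Then
$$\Phi(z)=\sqrt{2\lambda/v}\;h_+,\qquad J=\sqrt{2\lambda/v}\;D(H-\hat h\hat h^\top).$$

For standard Gaussians $U,V$ with correlation $\rho$, Cho and Saul (2009) give
$$2\mathbb E[U_+V_+]=\kappa(\rho):=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad 2\mathbb P(U,V>0)=\kappa'(\rho)=1-\frac{\arccos\rho}{\pi}.$$
The function $\kappa$ is increasing and $1$-Lipschitz. It satisfies $\kappa(\rho)=1/\pi+\rho/2+O(\rho^2)$, and $\rho<\kappa(\rho)<1$ for $\rho<1$. Its expansion $\kappa(\cos\vartheta)=\cos\vartheta+\vartheta^3/(3\pi)+O(\vartheta^5)$ shows that one iteration increases $1/\vartheta$ by $1/(3\pi)+O(\vartheta)$. Hence the iterates satisfy
$$\arccos\kappa^{(m)}(\rho)\sim3\pi/m\qquad\text{for each fixed }\rho<1.\tag{2}$$

Let $L_0$ be the first $l$ with $\sigma_l\ge5/4$, with $L_0=\infty$ if $\epsilon=0$.

**Lemma B.1.** *The sequence $\sigma_l$ is nondecreasing and has the following properties.*

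- *(a) $q_l\asymp\lambda^{(l-L_0)_+}$ and $1\le\lambda q_l/q_{l+1}\le1+O(1/\sigma_l)$.*
- *(b) For $l\le L_0$, we have $\sum_{m<l}(\sigma_m-1)=O(\sqrt l)$ and $\sigma_l-1\le1.1^l\epsilon$.*
- *(c) $L_0$ is nonincreasing in $\epsilon$, and $L_0\sim2(\pi-1)/\epsilon$ as $\epsilon\to0$.*

*Proof.* We have $q_{l+1}/q_l=1+(1-1/\sigma_l)^2/(\pi-1)$, which gives the second claim of (a). From $L_0$ on, this ratio is bounded away from one, so $\sum_{l\ge L_0}1/\sigma_l=O(1)$. Multiplying the ratios and using $\sigma_{L_0}\le2$ gives the first claim.

With $u_l=\sigma_l-1$, the recursion reads
$$u_{l+1}-u_l=\frac{u_l^2}{(\pi-1)(\sigma_l+\sigma_{l+1})}.$$
For $l<L_0$ this gives $u_{l+1}\le1.1u_l$, and summing gives $\sum_{l<L_0}u_l^2=O(1)$. Cauchy–Schwarz proves (b).

It also gives $1/u_{l+1}=1/u_l-1/(2(\pi-1))+O(u_l)$. Therefore $1/\epsilon=L_0/(2(\pi-1))+O(1+\sqrt{L_0})$. Since $F$ is increasing on $[1,\infty)$, (c) follows. ∎

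### B.1 The Forward Pass

For a centered covariance $C$, define
$$\bar s=\frac1n\sum_i\sqrt{C_{ii}},\qquad s_i=\frac{\sqrt{C_{ii}}}{\bar s},\qquad \rho_{ij}=\frac{C_{ij}}{\sqrt{C_{ii}C_{jj}}},$$
$$\delta=\max_{i\in B}\max\Big\{|s_i-1|,\ \tfrac12\max_{j\ne i}|\rho_{ij}|\Big\},\qquad \nu=\delta^2+\frac1n\sum_{j\in G}s_j^2 .$$
Let $g=(\pi\kappa-1)/(\pi-1)$. In the next lemma, primes on $K,C,s,\rho,\delta$ denote the next layer.

**Lemma B.2 (One layer).** *Suppose all $s_i\ge1/2$ and $\nu$ is below a small absolute constant. Then*
$$s_i'=F(s_i)(1+O(\nu)),\qquad \rho_{ij}'=\frac{s_is_jg(\rho_{ij})+\frac{(s_i-1)(s_j-1)}{\pi-1}}{F(s_i)F(s_j)}+O(\nu),\tag{3}$$
*and $\delta'\le\delta+O(\nu)$, $\bar s'=1+O(\sqrt\nu)$. If $C$ is scaled so that $\bar s=1$, then also*
$$\|C\|=O(n\sqrt\nu),\qquad \|v-1\|_{L^4}=O(\sqrt\nu),\qquad \mathbb Ev^{-8}=O(1).\tag{4}$$

*Proof.* Since $\Phi$ is scale invariant, assume $\bar s=1$. We have $1/n\le p\le4\nu$. Splitting sums over $B$ and $G$ gives, for every $i$,
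$$\frac1n\sum_js_j^2\rho_{ij}^2=O(\nu),\qquad \frac1n\sum_j(s_j-1)^2\le\nu.\tag{5}$$

*Moments.* By (5), $1\le\mathbb Ev\le1+\nu$ and $\operatorname{Var}v=2\|C\|_F^2/n^2=O(\nu)$. Gaussian hypercontractivity then gives the first two claims of (4). The eigenvalues of $C/n$ sum to at least $1$, and each is at most $1/100$. Concavity of the logarithm gives
$$w(t):=\mathbb Ee^{-tv}=\det(I+2tC/n)^{-1/2}\le(1+t/50)^{-50}.$$
Integrating against $t^7$ proves the last claim. In particular, $\chi:=\mathbb Ev^{-1}=1+O(\sqrt\nu)$.

*Variance normalization.* Let $V(C)_{ij}=P\kappa(C_{ij}/P)$, where $P=\sqrt{C_{ii}C_{jj}}$. Write $1/v=\int_0^\infty e^{-tv}dt$ and absorb the exponential into the Gaussian density. This gives
$$K'=\lambda\int_0^\infty w(t)V(C^t)\,dt,\qquad C^t=C(I+2tC/n)^{-1}.$$
Now $0\preceq C-C^t\preceq2tC^2/n$, and $(C^2)_{ii}/n=O(\nu s_i^2)$ by (5). Replacing $C$ by $C^t$ therefore changes both $C_{ij}$ and $P$ by $O(t\nu s_is_j)$.

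On the convex cone $|x|\le P$, the function $P\kappa(x/P)$ has partial derivatives $\kappa'(x/P)$ and $\sqrt{1-x^2/P^2}/\pi$. Both lie in $[0,1]$. Since $\int w=\chi$ and $\int tw=O(1)$, we obtain
$$K'_{ij}=\lambda\chi s_is_j\big(\kappa(\rho_{ij})+O(\nu)\big).$$

*Centering.* Expand $\kappa$ at zero. The linear term has zero row sums because $C\mathbf 1=0$, and (5) bounds the quadratic term. Thus
$$\frac1n\sum_js_is_j\kappa(\rho_{ij})=s_i\big(1/\pi+O(\nu)\big).$$
Subtracting row and column means gives
$$\frac{C'_{ij}}{\chi}=s_is_jg(\rho_{ij})+\frac{(s_i-1)(s_j-1)}{\pi-1}+O(\nu s_is_j).$$
The diagonal is $F(s_i)^2(1+O(\nu))$. Since $0\le F(s)-s=O((s-1)^2)$ for $s\ge1/2$, (5) gives $\bar s'=\sqrt\chi\,(1+O(\nu))$. This proves (3) and the claim on $\bar s'$.

Finally, let $i\in B$. Then $|s_i'-1|\le\delta+O(\nu)$. We have $g(0)=0$, $g'(0)=\lambda/2<3/4$ and $|s_j-1|\le s_j\le F(s_j)$. So for $j\ne i$,
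$$|\rho'_{ij}|\le\tfrac32\delta+\frac{\delta}{(\pi-1)(1-\delta)}+O(\nu)\le2\delta+O(\nu).\qquad∎$$

From now on $L$ is admissible. Put $\tau=n^{-b/2}$ and $\gamma_l=\tau+pq_l$. Since $p\le\tau^2$, Lemma B.1(a) gives
$$\sum_{m\le l}pq_m=O(L\tau^2+pq_l),\qquad \sum_{l\le L}\sqrt{\gamma_l}=o(1).\tag{6}$$

**Lemma B.3 (All layers).** *At every layer $l\le L$,*
$$\delta=O(\gamma_l),\qquad \nu=O(\gamma_l),\qquad \bar s=1+O(\sqrt{\gamma_l}),\qquad s_j=\sigma_l(1+O(\gamma_l))\quad(j\in G).$$
*Let $\rho_l$ be the correlation of two distinct members of $G$ at layer $l$.*

- *(a) If $l\le L_0$, then $|\rho_l|\le1/2$.*
- *(b) Suppose $L_1:=L-L_0\asymp\ln n$, and fix $x\in(0,1)$. For $xL_1\le r\le L_1$, we have $\arccos\rho_{L_0+r}=3\pi/r+e_r$, where $\sum_r|e_r|=o(1)$.*

*Proof.* Let $\beta_l=\max_{j\in G}|\ln(s_j/\sigma_l)|$ at layer $l$. Centering changes each entry of $K_0$ by $O(\tau^2)$. Hence $\delta_0$, $\beta_0$ and $|\bar s_0-1|$ are $O(\tau^2)$.

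Suppose inductively that $\delta_m,\beta_m\le\gamma_m^{2/3}$ for $m<l$. Then $\nu_m=O(\tau^{4/3}+pq_m)$, so Lemma B.2 and (6) give $\delta_l=O(\gamma_l)$. Next,
$$\frac{d\ln F}{d\ln s}=1+\frac{s-1}{\pi s^2-2s+1},$$
so
$$\beta_{m+1}\le\Big(1+O\Big(\frac{\sigma_m-1}{q_m}+\gamma_m^{2/3}\Big)\Big)\beta_m+O(\nu_m).$$
Before $L_0$, the product of the multipliers is $e^{O(\sqrt L)}=n^{o(1)}$ by Lemma B.1(b), and $\nu_m=O(\tau^{4/3})$. Thus $\beta_m\le\tau$ up to $L_0$. After $L_0$ the product is $O(1)$, so (6) gives $\beta_l=O(\gamma_l)$. Since $\gamma_l\to0$, the induction closes. The bounds on $\nu$ and $\bar s$ follow.

For (a), we start with $|\rho_0|\le1/3+o(1)$. On $[-1/2,1/2]$ we have $|g|<0.43$. So if $l<L_0$ and $|\rho_l|\le1/2$, then (3) gives
$$|\rho_{l+1}|\le0.43+\frac1{16(\pi-1)}+o(1)<\frac12 .$$

For (b), substitute $s_j=\sigma_l(1+O(\gamma_l))$ and $1-g=\lambda(1-\kappa)$ into (3):
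$$1-\rho_{l+1}=\frac{\lambda q_l}{q_{l+1}}\big(1-\kappa(\rho_l)\big)+O(\gamma_l).$$
By Lemma B.1(a),
$$\kappa(\rho_l)-O(1/\sigma_l+\gamma_l)\le\rho_{l+1}\le\kappa(\rho_l)+O(\gamma_l).$$
Let $r_0=\lceil\sqrt{L_1}\rceil$. Iterate the upper bound from $L_0$ and the lower bound from $L_0+r_0$. Because $\kappa$ is increasing and $1$-Lipschitz,
$$\kappa^{(r-r_0)}(-1)-\xi_r\le\rho_{L_0+r}\le\kappa^{(r)}(1/2)+\xi_r,\qquad \xi_r=O\big(\lambda^{-r_0/2}+L\tau+pq_{L_0+r}\big).$$
The function $\arccos$ is $\frac12$-Hölder, so (2) gives $|e_r|\le o(1/r)+O(\sqrt{\xi_r})$. These bounds sum to $o(1)$ over the stated range. ∎

### B.2 Proof of Theorem 3.1

If the batch statistics were constants, $\mathcal T_l$ would be entrywise multiplication by the matrix
$$A_{l,ij}=2\lambda\,\mathbb E\big[1_{h_i>0}1_{h_j>0}/v\big].$$
This matrix is positive semidefinite. By the symmetry $h\mapsto-h$, its diagonal is constant and equals $\lambda\chi_l$, where $\chi_l=\mathbb Ev^{-1}$ at layer $l$. Schur's inequality then gives $\|A_l\circ Y\|\le\lambda\chi_l\|Y\|$.

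By (4) and Lemma B.3, both $v^{-1}$ and $v^{-2}$ are within $O(\sqrt{\gamma_l})$ of $1$ in $L^2$. Hence
$$A_{l,ij}=\lambda\kappa'(\rho_{ij})+O(\sqrt{\gamma_l}).\tag{7}$$
The next lemma bounds the effect of differentiating the batch statistics.

**Lemma B.4.** *Let $l<L$, and let $Y$ be symmetric with $Y=HYH$.*

*(a) We have $\|\mathcal T_l(Y)-A_l\circ Y\|_F=O(\|YC_l^{1/2}\|_F/\sqrt n)$.*

*(b) If $Y\succeq0$, $\mathcal I$ is a set of examples and $a=\frac1n\sum_{i\in\mathcal I}s_i^2$, then*
$$\big\|(H\mathcal T_l(Y)H-A_l\circ Y)_{\mathcal I\mathcal I}\big\|_F=O\Big(\sqrt{a\|Y\|\,\|Y_{\mathcal I\mathcal I}\|}+a\|Y\|\Big).$$

*(c) Up to errors $o(1)$ in Frobenius norm,*
$$\frac{K_{l+1}}n=\frac\lambda\pi\frac{\mathbf 1\mathbf 1^\top}n,\qquad \mathcal T_l(H)=\lambda\chi_lI-\lambda\Big(\frac12+\frac1\pi\Big)\frac{\mathbf 1\mathbf 1^\top}n .$$

*Proof.* (a) Expand $D(I-\hat h\hat h^\top)Y(I-\hat h\hat h^\top)D$. The term $DYD$ produces $A_l\circ Y$. Each of the other three terms has Frobenius norm at most $\|Y\hat h\|=\|Yh\|/\sqrt{nv}$. Apply Cauchy–Schwarz and (4).

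(b) Let $\Pi$ be the coordinate projection onto $\mathcal I$. Then $\Pi HD(I-\hat h\hat h^\top)=\Pi D-Q$, where
$$Q=\Pi D\hat h\hat h^\top+\tfrac1n\Pi\mathbf 1\mathbf 1^\top D(I-\hat h\hat h^\top),\qquad \|Q\|_F\le\|\Pi\hat h\|+\sqrt{|\mathcal I|/n}.$$
Since $\mathbb E[h_i^2/v^2]=O(s_i^2)$ and $|\mathcal I|/n\le4a$, we have $\mathbb E[\|Q\|_F^2/v]=O(a)$. The matrix to be bounded is
$$2\lambda\,\mathbb E\big[v^{-1}(QYQ^\top-\Pi DYQ^\top-QYD\Pi)\big].$$
Positivity of $Y$ gives $\|\Pi DY\|\le\|\Pi Y\|\le\sqrt{\|Y\|\|Y_{\mathcal I\mathcal I}\|}$. Cauchy–Schwarz proves the claim.

(c) Since $H-\hat h\hat h^\top$ is a projection,
$$\mathcal T_l(H)=\lambda\chi_lI-\frac{A_l+\tilde K}{n},\qquad \tilde K=2\lambda\,\mathbb E[h_+h_+^\top/v^2].$$
For distinct $i,j\in B$, the entries of $A_l$ are $\lambda/2+o(1)$, and those of $K_{l+1}$ and $\tilde K$ are $\lambda/\pi+o(1)$. All other entries are $O(s_is_j)$. The sum of $s_i^2s_j^2$ over those other pairs is $O(n+n^2pq_l)=o(n^2)$. ∎

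Let $\bar\Theta_l=H\Theta_lH$. Since $JH=J$, equation (1) gives
$$\bar\Theta_{l+1}=C_{l+1}+H\mathcal T_l(\bar\Theta_l)H.$$
We use three scales:
$$\mathcal D_l=\lambda^l+q_l\ln n,\qquad \mathcal M_l=\lambda^l+kq_l\ln n,\qquad \mathcal R=n+\mathcal M_L .$$
If $q\ge p^{-1/2}$, then $\ln q\asymp\ln n$. Otherwise $kq\ln n=o(n)$. The three terms of $\Theta^*$ are positive semidefinite, so in both cases $\|\Theta^*\|\asymp\mathcal R$. It therefore suffices to obtain an error $o(\mathcal R)$.

Steps 1 and 2 form an induction. For a large constant $\mathcal B$, the hypothesis is that at all earlier layers $m$,
$$\max_i\bar\Theta_{m,ii}\le\mathcal B\mathcal D_m,\qquad \|(\bar\Theta_m)_{GG}\|\le\mathcal B\mathcal M_m,\qquad \|\bar\Theta_m\|\le\mathcal B(\mathcal M_m+n\tau).\tag{8}$$

**Step 1: The diagonal and the group block.** Define $P_0=C_0$ and $P_{l+1}=C_{l+1}+A_l\circ P_l$. Explicitly,
$$P_{l,ij}=\sum_{m=0}^lC_{m,ij}\prod_{r=m}^{l-1}A_{r,ij}.\tag{9}$$
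On the diagonal, (6) and (7) show that the product is $(1+o(1))\lambda^{l-m}$.

For distinct $i,j\in G$, each factor with $r<L_0$ is at most $2\lambda/3+o(1)<0.99$, by Lemma B.3(a). Each later factor is at most $\lambda+O(\sqrt{\gamma_r})$. The product is therefore $O(q_l/q_m)$. It follows that
$$P_{l,ii}=O(\mathcal D_l)\ \text{ for all } i,\qquad |P_{l,ij}|=O(q_l\ln n)\ \text{ for distinct } i,j\in G.\tag{10}$$

Apply Lemma B.4(b) to $\bar\Theta_m$, first with $\mathcal I=\{i\}$ and then with $\mathcal I=G$. The relevant products satisfy
$$\frac{q_m}n(\mathcal M_m+n\tau)=O(\gamma_m\mathcal D_m),\qquad pq_m(\mathcal M_m+n\tau)=O(\gamma_m\mathcal M_m).$$
Under (8), $\bar\Theta$ thus obeys the recursion for $P$ up to two errors. They are $O(\sqrt{\gamma_m}\,\mathcal D_m)$ on each diagonal entry, and $O(\sqrt{\gamma_m}\,\mathcal M_m)$ in Frobenius norm on $G\times G$.

By layer $l$, a diagonal error is multiplied by $O(\lambda^{l-m})$. For $m\ge L_0$ we have $\lambda^{l-m}\mathcal D_m=O(\mathcal D_l)$. For $m<L_0$ we have $\lambda^{l-m}\mathcal D_m=O(\lambda^l\ln n)$ and $\gamma_m=O(\tau)$. An off-diagonal error in the group is multiplied by $O(q_l/q_m)$, and $(q_l/q_m)\mathcal M_m\le\mathcal M_l$. Summing with (6) gives
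$$\max_i|(\bar\Theta_l-P_l)_{ii}|=o(\mathcal D_l),\qquad \Big(\sum_{i\ne j\in G}(\bar\Theta_l-P_l)_{ij}^2\Big)^{1/2}=o(\mathcal M_l).\tag{11}$$

**Step 2: The remaining entries contract.** Set $\mu_0=1$ and $\mu_{l+1}=1+\lambda\chi_l\mu_l$. By (6),
$$\mu_l=(1+o(1))\sum_{m\le l}\lambda^m=(1+o(1))(\pi\lambda^l-\pi+1).$$
Write
$$R_l:=\bar\Theta_l-\mu_lH=\Delta_l+\Gamma_l+E_l .$$
Here $\Delta_l$ holds the diagonal entries in $B$, $\Gamma_l$ holds the block $G\times G$, and $E_l$ holds the rest.

For $i\in B$ we have $C_{m,ii}=1+o(1)$, so $P_{l,ii}=(1+o(1))\mu_l$. Step 1 therefore gives
$$\|\Delta_l\|=o(\mathcal M_l),\qquad \|\Gamma_l\|=O(\mathcal M_l).$$
By Lemma B.3 and (4),
$$\frac{\|R_lC_l^{1/2}\|_F}{\sqrt n}=O\Big(\|\Delta_l\|+\sqrt{pq_l}\,\|\Gamma_l\|+\sqrt{\|C_l\|/n}\,\|E_l\|_F\Big)=o(\mathcal M_l+\|E_l\|_F).\tag{12}$$
Parts (a) and (c) of Lemma B.4 now yield
$$R_{l+1}=C_{l+1}-H+H(A_l\circ R_l)H$$
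up to a Frobenius error $o(\mathcal M_l+\|E_l\|_F)$. Restrict this identity to the entries held by $E_{l+1}$. There are three contributions.

- The matrix $C_{l+1}-H$ contributes $O(n\gamma_{l+1})=O(n\tau)+o(\mathcal M_{l+1})$.
- On the support of $E_l$, the entries of $A_l$ are $\lambda/2+o(1)$. Thus $\|H(A_l\circ E_l)H\|_F\le0.8\|E_l\|_F$.
- The matrix $Y=A_l\circ(\Delta_l+\Gamma_l)$ vanishes on these entries. Centering changes it by $\|HYH-Y\|_F\le3\|Y\mathbf 1\|/\sqrt n=O(\|\Delta_l\|+\sqrt p\,\|\Gamma_l\|)=o(\mathcal M_l)$.

Hence $\|E_{l+1}\|_F\le0.9\|E_l\|_F+O(n\tau)+o(\mathcal M_{l+1})$. Since $\|E_0\|_F=O(n\tau)$ and $\mathcal M_l$ is increasing,
$$\|E_l\|_F=O(n\tau)+o(\mathcal M_l).\tag{13}$$
In (10), (11) and (13), only the $o(\cdot)$ terms depend on $\mathcal B$. These bounds imply (8) at layer $l$ once $\mathcal B$ and then $n$ are large. This closes the induction, and in particular
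$$\bar\Theta_L=\pi\lambda^LH+\Gamma_L+o(\mathcal R)\qquad\text{in operator norm}.\tag{14}$$

**Step 3: Evaluating the group block.** For $j\in G$, equations (9) and (11) give
$$\Gamma_{L,jj}=\sum_{m\le L}(q_m-1)\lambda^{L-m}+o(\mathcal D_L).$$
By Lemma B.1(b), the terms with $m<L_0$ sum to $O(\epsilon\lambda^L)$. This is $o(\mathcal D_L)$. Indeed, after passing to a subsequence, either $\epsilon\to0$, or else $L_0=O(1)$ and $\lambda^L=O(q)$.

If $q<p^{-1/2}$, the other terms sum to $O(q\ln n)$. Then (10) and (11) give $\|\Gamma_L\|=o(\mathcal R)$. The last term of $\Theta^*$ is also $o(\mathcal R)$ in this case.

Otherwise $L_1=L-L_0=\log_\lambda q+O(1)\asymp\ln n$. Lemma B.1(a) gives $q_m\lambda^{L-m}=q(1+O(1/\sigma_m))$ for $m\ge L_0$. Therefore
$$\Gamma_{L,jj}=qL_1+o(\mathcal D_L).$$

Now take distinct $i,j\in G$ in (9), and fix $x\in(0,1)$. The terms with $m<L_0$ are bounded by a geometric series with sum $O(q)$. The terms with $L_0\le m<L_0+xL_1$ sum to $O(xqL_1)$. For $m=L_0+r$ with $r\ge xL_1$, Lemma B.3(b), (6) and (7) show that the term equals
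$$(1+o(1))\,q\prod_{u=r}^{L_1-1}\Big(1-\frac3u\Big)=(1+o(1))\,q\Big(\frac r{L_1}\Big)^3 .$$
Summing and letting $x\to0$ gives $P_{L,ij}=(\frac14+o(1))qL_1$, uniformly over pairs. The off-diagonal entries of $\mu_LH$ contribute only $O(p\lambda^L)$ to this block in Frobenius norm. So in both cases (11) gives
$$\Gamma_L=\frac{q\log_\lambda q}{4}\big(\mathbf 1_G\mathbf 1_G^\top+3I_G\big)+o(\mathcal R).\tag{15}$$

**Step 4: Restoring the mean.** By (1),
$$\Theta_L=K_L+\mu_{L-1}\mathcal T_{L-1}(H)+\mathcal T_{L-1}(R_{L-1}).$$
By Lemma B.4(a), (12) and (13), the last term is $A_{L-1}\circ\Gamma_{L-1}+o(\mathcal R)$. This matrix is supported on $G\times G$ and has norm $O(\mathcal R)$, so centering changes it by $O(\sqrt p\,\mathcal R)$. Applying Lemma B.4(c) to the other two terms gives
$$\Theta_L-\bar\Theta_L=\Big(\frac{\lambda n}\pi+\pi\lambda^L\Big(\frac12-\frac1\pi\Big)\Big)\frac{\mathbf 1\mathbf 1^\top}n+o(\mathcal R).$$
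Adding (14) and (15) proves the theorem. ∎

### B.3 Proof of Theorem 3.2

Let $\Theta^\circ$ be the sum of the first two terms of $\Theta^*$. Let $T=\frac{k+3}4q\log_\lambda q$ be the norm of the third.

The bulk alone satisfies Assumption 2.1 with $\epsilon=0$ and any two of its members as the group. Theorem 3.1 therefore gives
$$nS_0=(1+o(1))\|\Theta^\circ\|\asymp n+\lambda^L .$$
Consequently $S/S_0\to1$ whenever $T=o(n+\lambda^L)$. At admissible depths $q\le n$, so $T=O(kq\ln n)$. This proves part 3.

By Lemma B.1(c), the choice $\epsilon=c/\ln(k\ln n)$ gives
$$\lambda^{L_0}=(k\ln n)^{c_*/c+o(1)}.$$
For $L\ge L_0$ we also have $\lambda^L\asymp q\lambda^{L_0}$.

In part 2, monotonicity of $L_0$ gives $\lambda^{L_0}\gg k\ln n$. If $L\ge L_0$, then $T=o(\lambda^L)$. If $L<L_0$, then $T=O(k)=o(n)$. This proves part 2.

In part 1, $\lambda^{L_0}\ll k\ln n$. The sequence $pq_l$ starts below $4n^{-b}$, is unbounded, and grows by at most a factor $\lambda$ per layer. So the stated depths exist, and they satisfy $L=L_0+\log_\lambda q+O(1)=O(\ln n)$.

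At these depths $T\asymp kq\ln n\gg n+\lambda^L$. Hence $nS=(1+o(1))T$ and $S/S_0\to\infty$. Moreover,
$$\Big\|\frac{\Theta}{nS}-\frac{\mathbf 1_G\mathbf 1_G^\top+3I_G}{k+3}\Big\|\to0.\tag{16}$$
The second matrix has top eigenvector $\mathbf 1_G/\sqrt k$ and spectral gap $k/(k+3)\ge2/5$. The eigenvector claim follows. ∎

### B.4 Proof of Proposition 3.3

Without BN, the limiting kernel is (Jacot et al., 2018; Yang, 2020)
$$\Theta_{ij}=\|x_i\|\|x_j\|\sum_{m=0}^L\rho_m\prod_{r=m}^{L-1}\kappa'(\rho_r),$$
where $\rho_0$ is the cosine between the inputs and $\rho_m=\kappa^{(m)}(\rho_0)$. In particular, $\Theta_{ii}=(L+1)\|x_i\|^2$. Bounding the norm by the trace gives $\|\Theta_{GG}\|\le k(L+1)R^2$.

For $i,j\in B$ we have $\rho_0\ge-o(1)$. For $m\ge1$, it follows that $\rho_m\ge0.3$, and (2) gives $\kappa'(\rho_m)\ge\max\{1/2,\,1-O(1/m)\}$. Every term with $m\ge L/2$ is therefore $\Omega(1)$. Only the term $m=0$ can be negative, and it is at least $-o(1)$. Thus all entries of $\Theta_{BB}$ are $\Omega(L)$, and $\|\Theta_{BB}\|=\Omega(nL)$.

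Positive semidefiniteness gives $\|\Theta_{BB}\|\le\|\Theta\|\le\|\Theta_{BB}\|+\|\Theta_{GG}\|$. Since $S_0=\|\Theta_{BB}\|/(n-k)$, the claim follows. ∎

### B.5 The Wide Limit and the Proof of Theorem 4.1

**Lemma B.5.** *Fix a dataset satisfying Assumption 2.1 with $n$ large, and fix $L$. Let $\Theta^\zeta$ be the matrix $\Theta_L$ from (1). For $\zeta>0$, the following hold in probability as $N\to\infty$.*

- *(a) The initial tangent kernel converges to $\Theta^\zeta$.*
- *(b) For fixed labels $y$, step size $\eta$ and time $t$, the GD predictions $f_{\theta_t}-f_{\theta_0}$ converge to $\big(I-(I-\eta\Theta^\zeta/n)^t\big)y$.*

*Moreover, $\Theta^\zeta\to\Theta^0$ as $\zeta\to0$.*

*Proof.* In this proof, constants may depend on everything except $N$, and bounds hold in probability.

*Nondegeneracy.* No two centered inputs are parallel. If no two coordinates of $h$ are proportional, the functions $(h_i)_+$ have their kinks on distinct hyperplanes and are linearly independent. Then $K_{l+1}\succ0$, so the kernel of $C_{l+1}$ is spanned by $\mathbf 1$. The same condition therefore holds at the next layer. Thus $K_l\succ0$ for all $l\ge1$.

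For $\zeta>0$, the map $\Phi$ is bounded and Lipschitz. Its Jacobian is bounded, and is continuous outside the null set where some $h_i=0$.

*(a)* Let dots denote derivatives along an independent standard Gaussian direction in parameter space. Then $\dot Z^l=X^l\dot W^l+\dot X^lW^l$. Given the earlier layers, the column pairs $(z,\dot z)$ are independent centered Gaussians. Their covariances are $X^lX^{l\top}$ and $X^lX^{l\top}+\dot X^l\dot X^{l\top}$, and their cross-covariance is $X^l\dot X^{l\top}$.

The next layer has columns $N^{-1/2}\Phi(z)$ and $N^{-1/2}J\dot z$. By induction and the law of large numbers, the three matrices converge to $K_l$, $\Theta_l$ and $0$. So $\dot f$ converges in law to $\mathcal N(0,\Theta^\zeta)$.

Given the weights, $\dot f$ is exactly Gaussian, with covariance the empirical kernel $\hat\Theta$. Taking characteristic functions, for all $u\in\mathbb R^n$ and $r\ge0$,
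$$\mathbb Ee^{-ru^\top\hat\Theta u}\to e^{-ru^\top\Theta^\zeta u}.$$
Hence $u^\top\hat\Theta u\to u^\top\Theta^\zeta u$ in probability, which proves (a).

*(b)* We show that $\nabla f_i$ changes by $o(1)$ uniformly on any ball of fixed radius around $\theta_0$. Since $\|W^l\|=O(\sqrt N)$, induction over layers shows that on this ball $Z^l$ changes by $O(1)$ and $X^l$ by $O(N^{-1/2})$, in Frobenius norm. Thus $J$ changes by $o(1)$ at all but $o(N)$ neurons.

Write the backward pass as
$$U^L=e_i,\qquad V^l=U^lW^{l\top},\qquad U^{l-1}_{\cdot a}=N^{-1/2}J(Z^{l-1}_{\cdot a})^\top V^l_{\cdot a},\qquad \nabla_{W^l}f_i=X^{l\top}U^l .$$
We have $\|U^l\|_F=O(1)$. By downward induction, $U^l$ changes by $o(1)$ provided that, at initialization, any $o(N)$ columns of each $V^l$ have total squared norm $o(N)$.

To verify this condition, let $l\ge1$ and let $\Pi$ project onto the row space of $X^l$. The matrix $U^l$ depends on $W^l$ only through $\Pi W^l$. For a fresh copy $W'$, the matrix $\tilde W=(I-\Pi)W^l+\Pi W'$ is standard Gaussian and independent of $(X^l,U^l)$. We have
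$$V^l=U^l\tilde W^\top+U^l(W^l-W')^\top\Pi .$$
The first term has conditionally independent Gaussian columns with bounded covariance. The rows of the second have norm $O(\sqrt N)$ and lie in the row space of $X^l$. Since $X^lX^{l\top}\to K_l\succ0$ and the entries of $X^l$ are $O(N^{-1/2})$, the second term has bounded entries. Both terms therefore satisfy the condition.

Gradients are thus bounded on each fixed ball by a constant independent of its radius. The first $t$ iterates consequently stay in a fixed ball. Each step multiplies the residual by $I-\eta\hat\Theta/n$, up to an error $o(1)$. Together with (a), this proves (b).

*The limit $\zeta\to0$.* We have $\|J\|\le\sqrt{2\lambda n}/\|h\|$ uniformly in $\zeta$. Every $C_l$ has rank at least three, so $\|J\|^2$ is uniformly integrable for covariances near $C_l$. We may therefore pass to the limit in (1), one layer at a time. ∎

*Proof of Theorem 4.1.* By Lemma B.5, after the first two limits the prediction vector is
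$$u_t=\Big(I-\Big(I-\frac{\omega\Theta}{nS}\Big)^t\Big)y.$$
Since $k\to\infty$, (16) shows that $\Theta/(nS)$ is within $o(1)$ of the projection $\mathbf 1_G\mathbf 1_G^\top/k$. Therefore
$$u_t=(\varphi_t+o(1))\mathbf 1_G+Q_ty,$$
where $Q_t$ does not depend on the labels and $\|Q_t\|=o(1)$.

It follows that $\|u_t\|^2=o(n)$, so the overall loss tends to $1/2$. Since the bulk labels are independent and have mean zero,
$$\mathbb E\|I_GQ_ty\|^2\le k\|Q_t\|^2+\|I_GQ_t\|_F^2\le2k\|Q_t\|^2=o(k).$$
The mean squared difference between the group's predictions and $\varphi_t$ thus tends to zero in probability. Each of $G_\pm$ is a constant fraction of $G$, so their mean losses converge to $\frac12(\varphi_t\mp1)^2$. ∎
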